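# Sharp error rates of the SPARSEVA estimate for FIR models with a white Gaussian input in closed loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far error bounds for the SPARSEVA estimate can be improved when the input and the noise are white and Gaussian, but the input may be produced by causal feedback. We consider FIR models with $n\to\infty$ parameters, $N\ge n\ln^6 n$ samples and noise variance $\sigma^2$. At most $s\le n^{1-\kappa}$ parameters are nonzero, with $\kappa>0$ fixed. Among tolerances that depend on the data only through the input, the best worst-case squared error, at any fixed confidence level above $2/3$, has order
$$\sigma^2\left[\frac{s\ln n}{N}+\frac{\sqrt n}{N\ln n}+\frac{(n/N)^{3/2}}{\ln(N/n)}\right].$$
For linear (jointly Gaussian) feedback, the exponent $3/2$ becomes $2$. In the same setting, the $F$-test has its nominal asymptotic level under every feedback law if and only if $N/n^2\to\infty$, and under every linear one if and only if $N/n^{3/2}\to\infty$. The main lower bound comes from an explicit controller that acts once and leaves the distribution of the input unchanged.

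## 1 Introduction

SPARSEVA [16], [17] estimates a sparse parameter vector by minimizing its $l_1$ norm among the models whose cost is within a factor $1+\epsilon_N$ of the least squares cost. The tolerance $\epsilon_N$ is set by a validation criterion, so cross validation is not needed. This relies on being able to predict how much better least squares fits the data than the true system does.

Ha, Welsh, Rojas and Wahlberg [9] studied the finite sample error of this estimate using the framework of [14]. For an FIR model with a white Gaussian input, their bound on the squared error has order $\sigma^2n\ln n/N$, however sparse the system is. A penalized estimate attains $\sigma^2s\ln n/N$ for $s$-sparse systems. It is natural to ask how much of this gap can be closed by a better tolerance or a better proof.

The assumptions stated in [9] specify the distribution of the regressors and that of the noise, but not their dependence. The proofs and simulations there treat open loop data, whereas identification data are often collected in closed loop. As we shall see, causal feedback that keeps the input white affects neither of the quantities used in [14], namely the curvature and the order of the gradient at the true parameter. Nevertheless, it can worsen the best achievable SPARSEVA error by a power of $n$.

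The closest lower bounds are those of Berk, Plan and Yılmaz [2], [3] for residual-constrained $l_1$ minimization with noise independent of the design. In denoising, they showed that fluctuations of the noise energy force a normalized risk of order at least $\sqrt n$ for loose constraints, and at least an unspecified power of $n$ for any constraint. A related effect limits residual-based stopping rules [4]. That mechanism is responsible for the second term of our rate. The third term, which is the main subject here, is due to feedback.

Least squares with feedback is classical in fixed dimension [11]. In growing dimension, Gupta and Seo [7] obtain a normal limit for standardized Wald statistics when, among other conditions, the normalized Gram matrix converges faster than $n^{-1/2}$. For autoregressions they assume $n^3=o(N)$. Mikusheva and Sølvsten [13] find a least squares bias caused by linear feedback combined with autocorrelated regressors. Adaptively chosen regressors with an unrestricted distribution are studied in [12]. For independent observations, the condition $n^{3/2}=o(N)$ for likelihood ratio tests goes back to Portnoy [15]. To our knowledge, the worst case over feedback laws with a prescribed input distribution has not been determined before.

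Here we determine it, both for the validation criterion and for the SPARSEVA error. Section 2 sets up the problem, and Section 3 introduces the feedback laws. Section 4 treats the validation criterion, and Section 5 gives the matching error bounds. Section 6 evaluates the standard tolerances, and Section 7 concludes.

### 1.1 Notation

- $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$.
- $p_k$ is the standard Gaussian density on $\mathbb R^k$.
- $[x]_\lambda$ is $x$ clipped to $[-\lambda,\lambda]$, and $\operatorname{soft}_\lambda(x)=x-[x]_\lambda$. Both act entrywise.
- For a vector $a$, $\hat a(\omega)=\sum_k a_ke^{-\mathrm i\omega(k-1)}$. The symbol $\int$ denotes the average over $\omega\in[0,2\pi]$, and $*$ denotes full convolution.
- Limits are taken as $n\to\infty$. We write $a\lesssim b$ if $a\le Cb$ for large $n$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the fixed numbers $p,\alpha,\kappa$.

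## 2 Problem Formulation

Consider the FIR system
$$y_t=\varphi_t^T\theta^*+\sigma e_t,\qquad \varphi_t=(u_{t-1},\dots,u_{t-n})^T,\qquad t=1,\dots,N,$$
with $\sigma>0$. Put $\Phi=(\varphi_1,\dots,\varphi_N)$ and $\mathcal L(\theta)=\|Y-\Phi^T\theta\|^2/(2N)$, and let $\hat\theta_{NR}$ minimize $\mathcal L$. For $\epsilon_N>0$, the SPARSEVA estimate is
$$\hat\theta_{\epsilon_N}\in\arg\min\big\{\|\theta\|_1:\ \mathcal L(\theta)\le(1+\epsilon_N)\mathcal L(\hat\theta_{NR})\big\}.\tag{1}$$

**Assumption 2.1.** There is a filtration $(\mathcal F_t)_{t\ge0}$ such that $u_t$ is $\mathcal F_{\max(t,0)}$-measurable, while $e_t$ is $\mathcal F_t$-measurable, $\mathcal N(0,1)$ distributed and independent of $\mathcal F_{t-1}$.

**Assumption 2.2.** The entries of $u=(u_{1-n},\dots,u_{N-1})$ are i.i.d. $\mathcal N(0,1)$.

**Assumption 2.3.** $n\to\infty$ and $N\ge n\ln^6n$.

The first two assumptions imply the regressor and noise assumptions of [9, Section 5.2] with $\Sigma=I$. We call a joint distribution of $(u,e)$ that satisfies them an *experiment*. It is *open loop* if $u$ and $e$ are independent, and *linear* if they are jointly Gaussian. Linear controllers, possibly time-varying, with independent Gaussian references produce jointly Gaussian data.

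The experiment may change with $n$. An $O_P$ or $o_P$ statement that holds for every sequence of experiments in a class therefore holds uniformly over that class.

## 3 Definitions and Properties of the Criterion and the Feedback Laws

### 3.1 The Critical Tolerance

Define
$$H=\frac{\Phi\Phi^T}{N},\quad R=H-I,\quad z=\frac{\Phi e}{\sqrt N},\quad Q=z^TH^{-1}z,\quad V=\|e\|^2-Q.$$
Almost surely $H$ is invertible and $V>0$. The true parameter is feasible in (1) exactly when $\epsilon_N$ is at least
$$\epsilon^*=\frac{\mathcal L(\theta^*)}{\mathcal L(\hat\theta_{NR})}-1=\frac QV.$$
We call $T=(N-n)\epsilon^*$ the *validation statistic*. In open loop, $T/n$ has the $F(n,N-n)$ distribution and is independent of $u$. In that case $(T-n)/\sqrt{2n}$ is asymptotically standard normal.

### 3.2 A Linear Feedback Law

A controller with an internal model of the plant can compute $e_t=(y_t-\varphi_t^T\theta^*)/\sigma$. Both of our controllers are of this kind. The first applies
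$$u_t=e_t,\qquad t\ge1,\tag{2}$$
after independent standard Gaussian initial inputs. This is a linear experiment.

### 3.3 A Nonlinear Feedback Law

The second controller finds the frequencies at which the least squares error from the first half of the record is large. It then slightly raises, or lowers, the input energy at those frequencies during the second half.

Let $N_1=\lfloor N/2\rfloor$, $L=N-N_1$ and $v=(u_{N_1},\dots,u_{N-1})^T$. For $j\in J=\{j\in\mathbb Z:1\le j<n/2\}$, put
$$\omega_j=\frac{2\pi j}{n},\qquad a_j=\sqrt{2/n}\,\big(\cos(\omega_j(k-1))\big)_{k=1}^n.$$
These vectors are orthonormal. Complete them to an orthonormal basis $a_1,\dots,a_n$.

Let $d=2\lfloor L/(2\pi n)\rfloor$. Choose $d/2$ multiples of $2\pi/L$ in the interval $|\omega-\omega_j|\le1/(2n)$. Let $\Pi_j$ project $\mathbb R^L$ onto the sines and cosines with these frequencies. The intervals are disjoint subsets of $(0,\pi)$, so the $\Pi_j$ have rank $d$ and mutually orthogonal ranges. Set
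$$\eta_j(v)=\big[\,\|\Pi_jv\|-\varrho\,\big]_1,$$
where $\varrho$ makes the mean zero under $p_L$. Under $p_L$, the $\eta_j$ are independent.

For a sign $\nu\in\{-1,1\}$, the experiment $\mathcal E_\nu$ proceeds as follows.

1. Up to time $N_1-1$, apply a standard white Gaussian input that is independent of the noise.
2. At time $N_1$, with $G_1=\sum_{t\le N_1}\varphi_t\varphi_t^T$, compute
$$w=G_1^{-1/2}\sum_{t\le N_1}\varphi_te_t,\qquad \beta_j(w)=\operatorname{sign}(|a_j^Tw|-x_0),\quad j\in J,$$
where $x_0$ is the median of $|\mathcal N(0,1)|$.
3. Using independent randomization, draw $v$ from the density $p_L(v)\prod_{j\in J}(1+\nu\beta_j\eta_j(v))$.

The function in step 3 is a density because the $\eta_j$ are independent, centred and bounded by one. Given the first part of the input, $w$ is standard Gaussian. Hence $(w,v)$ is independent of that part and has density
$$p_n(w)\,p_L(v)\prod_{j\in J}\big(1+\nu\beta_j(w)\eta_j(v)\big).\tag{3}$$
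This is a product of couplings of Farlie–Gumbel–Morgenstern type [6]. The $\beta_j$ are independent fair signs, so integrating (3) over $w$ gives $p_L(v)$. Thus Assumptions 2.1 and 2.2 hold exactly.

We write $\mathcal E$ for the experiment in which $\nu$ is an independent fair sign.

## 4 Analysis of the Validation Criterion under Feedback

The following theorem gives the order of the largest displacement of $T$ that feedback can cause. In each part, $X_n$ is a $\chi^2(n)$ variable on an extension of the probability space.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, the following hold.*

*i. In every experiment, $T=X_n+O_P(n^{3/2}/\sqrt N)+o_P(\sqrt n)$.*

*ii. There are numbers $b_n\asymp n^{3/2}/\sqrt N$ such that, in $\mathcal E_\nu$,*
$$T=X_n-\nu b_n+o_P(\sqrt n+b_n).$$

*iii. In every linear experiment, there are numbers $c_n$ with $|c_n|\lesssim n^2/N$ such that*
$$T=X_n+c_n+o_P(\sqrt n+n^2/N).$$

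*iv. For the feedback law (2), one can take $c_n=-n^2/(2N)$.*

**Proof.** See Appendix A.2. $\square$

**Remark 4.1.** The level $\alpha$ $F$-test rejects $\theta^*$ when $T>n+q_\alpha\sqrt{2n}+o(\sqrt n)$, where $q_\alpha$ is the upper normal quantile. Hence its rejection probability tends to $\alpha$ in all experiments if and only if $N/n^2\to\infty$. It does so in all linear experiments if and only if $N/n^{3/2}\to\infty$. If $N=o(n^2)$, the coverage of the usual confidence ellipsoid tends to zero in $\mathcal E_{-1}$.

**Remark 4.2.** The experiment $\mathcal E$ even satisfies the Gauss–Markov conditions $\mathbb E[e\mid u]=0$ and $\mathbb E[ee^T\mid u]=I$. Indeed, averaging (3) over $\nu$ gives $\mathbb E[w\mid u]=0$ and $\mathbb E[ww^T\mid u]=I$. The vector $w$ consists of $n$ orthonormal coordinates of $e$, and the remaining coordinates are standard Gaussian given $(u,w)$. Least squares therefore has exactly its open loop conditional mean and covariance. Yet for $N=o(n^2)$, the distribution of $T$ splits into two separated parts.

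**Remark 4.3.** Under (2), $T$ is the statistic obtained by fitting an autoregression to white noise. The coefficient $-1/2$ agrees with the empirical finite sample formula for forward least squares in [5].

## 5 Matching Bounds for Sparse Regression

### 5.1 The Slack of the Constraint

Introduce the normalized quantities
$$\vartheta=\frac{\sqrt N}{\sigma}\theta^*,\qquad h=\frac{\sqrt N}{\sigma}(\hat\theta_{\epsilon_N}-\theta^*),\qquad r=\|h\|^2.$$
The constraint in (1) becomes
$$2z^Th-h^THh\ \ge\ D:=(\epsilon^*-\epsilon_N)V=\big(T-(N-n)\epsilon_N\big)\frac{V}{N-n}.\tag{4}$$
Since $Q=O_P(n)$ (see Appendix A.2), the last factor tends to one in probability.

If $\hat\theta_{\epsilon_N}\ne0$, then (4) is an equality, as otherwise the estimate could be shrunk. Slater's condition then gives $\lambda>0$ and a subgradient $\xi$ of the $l_1$ norm at $\vartheta+h$ such that
$$z-Hh=\lambda\xi.\tag{5}$$

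As in [9], the upper bound allows weakly sparse systems. Let $\vartheta_{[s+1:n]}$ contain the $n-s$ entries of $\vartheta$ of smallest magnitude, and put
$$B_s=s\ln n+\sqrt{\ln n}\,\|\vartheta_{[s+1:n]}\|_1,\qquad 1\le s\le n.$$

### 5.2 Developing the Bounds

Set $\gamma=3/2$ for the class of all experiments and $\gamma=2$ for the class of linear experiments. Define
$$\Delta_\gamma=\sqrt n+N(n/N)^\gamma,\qquad \rho_\gamma=\frac{\sqrt n}{\ln n}+\frac{N(n/N)^\gamma}{\ln(N/n)}.$$

**Theorem 5.1.** *Under Assumptions 2.1–2.3, the following hold for either class.*

*i. For each $\alpha\in(0,1)$ there are constants $K,C$ with the following property. Take $\epsilon_N=(n-K\Delta_\gamma)/(N-n)$. For large $n$, in every experiment of the class, with probability at least $1-\alpha$,*
$$\|\hat\theta_{\epsilon_N}-\theta^*\|^2\le\frac{C\sigma^2}{N}(B_s+\rho_\gamma)\qquad\text{for all }\theta^*\text{ and }s.$$

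*ii. For each $\kappa\in(0,1)$ there is $c>0$ with the following property. Let $1\le s\le n^{1-\kappa}$, and let $\epsilon_N>0$ be any measurable function of $u$, which may also depend on $n,N,s,\sigma$. For large $n$, there are an experiment in the class and an $s$-sparse $\theta^*$ such that, with probability at least $1/3$,*
$$\|\hat\theta_{\epsilon_N}-\theta^*\|^2\ge\frac{c\,\sigma^2}{N}(s\ln n+\rho_\gamma).$$
*If $\gamma=3/2$ and $N=o(n^2)$, the single experiment $\mathcal E$ serves for every such $\epsilon_N$.*

**Proof.** We use the two propositions of Appendix A.3. Let
$$\psi(x)=|x|\quad(x\le0),\qquad \psi(x)=\frac{x}{\ln(\mathrm e+n/x)}\quad(x>0).$$
By Proposition A.2, with probability tending to one,
$$r\lesssim\psi(D)+B_s,\qquad\text{and}\qquad \psi(D)\lesssim r+B_s\ \text{ if }\hat\theta_{\epsilon_N}\neq0.\tag{6}$$
On $(0,\infty)$, $\psi$ is increasing and $\psi(2x)\asymp\psi(x)$. Consequently $\psi(\Delta_\gamma)\asymp\rho_\gamma$.

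*Part i.* By Theorem 4.1, we can choose $K$ so that $|T-n|\le K\Delta_\gamma$ with probability at least $1-\alpha/2$, uniformly over the class. The tolerance is positive because $\Delta_\gamma=o(n)$. Outside a further event of vanishing probability, (4) gives $0\le D\le3K\Delta_\gamma$. Now apply (6).

*Part ii.* Let the first $s$ entries of $\theta^*$ equal $A>0$ and the others vanish. Every feasible $h$ satisfies
$$\|H^{1/2}h-H^{-1/2}z\|^2\le\epsilon_NV.$$
Thus $\|h\|$ is bounded by a finite random variable whose distribution does not depend on $A$. Choose $A$ so large that the first $s$ entries of $\hat\theta_{\epsilon_N}$ are positive with probability at least $1-1/n$.

We first show that $r\gtrsim s\ln n$ with probability tending to one. By (5),
$$\|Hh\|^2\ge\max\Big\{\sum_{i\le s}(z_i-\lambda)^2,\ \sum_{i\le n}(|z_i|-\lambda)_+^2\Big\}.$$
Since $\mathbb Ezz^T=\mathbb EH=I$, we have $\sum_{i\le s}z_i^2=O_P(s)$. If $\lambda^2\ge\kappa\ln n$, the first sum is therefore $\gtrsim s\ln n$. Otherwise, Proposition A.1 shows that the second sum is $\gtrsim n^{1-\kappa/2}(\ln n)^{-3/2}\ge s\ln n$. As $\|H\|\to1$ in probability, the claim follows.

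Next put $x=(N-n)\epsilon_N$ and $b=N(n/N)^\gamma$. We show that, in a suitable experiment,
$$\mathbb P\big(|T-x|\ge c'\Delta_\gamma\big)\ge0.45\tag{7}$$
for a constant $c'>0$. Let $K_0$ be a large constant.

- If $b<K_0\sqrt n$, use the open loop experiment. There $T$ is independent of $x$, and $(T-n)/\sqrt{2n}$ is asymptotically standard normal. Hence $\mathbb P(|T-x|\ge\sqrt n/2)\ge0.45$.
- If $b\ge K_0\sqrt n$, use two experiments: $\mathcal E_1$ and $\mathcal E_{-1}$ for $\gamma=3/2$, or open loop and (2) for $\gamma=2$. Theorem 4.1 provides centres $t_1,t_2$ at distance $\ell\gtrsim b$. For large $K_0$, Chebyshev's inequality gives $|T-t_k|\le\ell/4$ with probability at least $0.95$ in experiment $k$. The distribution of $x$ is the same in both experiments, and $|x-t_k|\ge\ell/2$ always holds for some $k$. So the two probabilities of $|T-x|\ge\ell/4$ have average at least $0.45$. This proves (7) for one of the two experiments and also for their equal mixture.

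By (4), (6), (7) and $\psi(D)\ge\psi(|D|)$, we have $r+s\ln n\gtrsim\rho_\gamma$ with probability at least $0.45-o(1)$. Together with $r\gtrsim s\ln n$, this proves the bound. If $\gamma=3/2$ and $N=o(n^2)$, the second case applies and the mixture is $\mathcal E$. $\square$

**Remark 5.1.** The penalized estimate is not affected by feedback. The minimizer of $\mathcal L(\theta)+4\sigma\sqrt{\ln n/N}\,\|\theta\|_1$ satisfies (5) with $\lambda=4\sqrt{\ln n}$. On the event of Proposition A.1, the argument of [14], in the form of (A.6) and (A.7) below, gives $h^THh\le\lambda M$ and hence $r\lesssim B_s$. A tolerance with unrestricted access to the outputs can reproduce this estimate, so some restriction on $\epsilon_N$ is needed in part ii.

**Remark 5.2.** For linear feedback, the term $(n/N)^2$ is the cost of not knowing the experiment. If it is known, $\epsilon_N$ can be recentred by $c_n/(N-n)$ to cancel the leading shift. For nonlinear feedback, knowing the experiment does not remove the term $(n/N)^{3/2}$, by the last sentence of Theorem 5.1.

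**Remark 5.3.** Take $\Sigma=I$ and the probability parameter $\beta=n^{-2}$ in [9, Theorem 5.1], so that its bound has order $\sigma^2n\ln n/N$. For $N\asymp n\ln^6n$ and $s=1$, our lower bound has order $\sigma^2n/(N\ln^3n\,\ln\ln n)$. For such records, no choice of $\epsilon_N(u)$ and no argument using only the stated distributional assumptions can improve that bound by more than a polylogarithmic factor.

## 6 Evaluation of the Standard Tolerances

Equations (4) and (6) also determine the error for the three tolerances used in [9]. Let $s=1$, with the nonzero parameter large enough that $\hat\theta_{\epsilon_N}\ne0$ with probability tending to one. Then the following orders hold with probability tending to one.

| Rule | $\epsilon_N$ | Experiment | Leading term of $D$ | Order of squared error |
|---|---|---|---|---|
| PEC [8] | $n/N$ | $\mathcal E_1$, with $N=o(n^2)$ | $-b_n$ | $\sigma^2(n/N)^{3/2}$ |
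| AIC | $2n/N$ | any | $-n$ | $\sigma^2n/N$ |
| BIC | $n\ln N/N$ | any | $-n\ln N$ | $\sigma^2n\ln N/N$ |

In open loop, the PEC has $D=O_P(\sqrt n+n^2/N)$. Its squared error is then $o_P(\sigma^2(n/N)^{3/2})$ when $N=o(n^2)$, so the loss in the first row is caused by feedback.

The last row exceeds the bound of [9, Theorem 5.1] when $\ln N/\ln n\to\infty$, so that bound cannot hold for every tolerance. The reason is that [9, Proposition A.3] treats the SPARSEVA residual as independent of the regressors. We do not use that proposition.

## 7 Conclusion

For FIR models with a white Gaussian input and $N\ge n\ln^6n$, we have found the order of the best worst-case SPARSEVA error over causal feedback laws, for tolerances determined by the input. Feedback can shift the validation statistic by order $n^{3/2}/\sqrt N$, or by order $n^2/N$ if it is linear, and by no more. Sharp constants, coloured inputs and shorter records are not treated here.

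## A Appendix

### A.1 Background knowledge

We use four standard facts. See [19] for the first two and [10] for Wick's formula.

**(F1)** For standard Gaussian $g$, symmetric $A$ and $q\ge2$,
$$\|g^TAg-\operatorname{tr}A\|_{L^q}\lesssim\sqrt q\,\|A\|_F+q\|A\|.$$
In particular, the $L^q$ norm of a centred Gaussian quadratic form is at most $Cq$ times its $L^2$ norm.

**(F2)** If $x$ is centred Gaussian with covariance $\preceq cI$, and $F$ is locally Lipschitz, then $\operatorname{Var}F(x)\le c\,\mathbb E\|\nabla F(x)\|^2$.

**(F3)** A random trigonometric polynomial $P$ of degree at most $n$ satisfies $\big\|\sup|P|\big\|_{L^q}\lesssim\sup_\omega\|P(\omega)\|_{L^q}$ for $q\ge\ln n$. Indeed, by Bernstein's inequality, $\sup|P|$ is at most twice its maximum on a grid of $O(n)$ points.

**(F4)** Let $x_1,y_1,\dots,x_k,y_k\in\mathbb R^N$ be jointly Gaussian, each with distribution $\mathcal N(0,I)$, where $k\ge2$. The joint cumulant of $x_1^Ty_1,\dots,x_k^Ty_k$ has modulus at most $2^{k-1}(k-1)!\,N$. Indeed, Wick's formula writes it as a sum of $2^{k-1}(k-1)!$ traces of products of cross-covariance matrices, and these matrices are contractions.

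Put $\delta=\sqrt{n\ln n/N}$. The next lemma follows the usual method of bounding a Toeplitz matrix by its symbol, as in [18].

**Lemma A.1.** *Suppose Assumption 2.2 holds and $N\ge n\ln n$. Define the symmetric Toeplitz matrix $R_0$ by $a^T(I+R_0)a=\|a*u\|^2/N$, and let*
$$f(\omega)=\frac1N\sum_{|t-t'|<n}u_tu_{t'}\cos(\omega(t-t'))-1$$
*be its symbol. For each fixed $p$, the $L^p$ norms of $f(\omega)$, $\|R_0\|$ and $\|R-R_0\|$ are $O(\sqrt{n/N})$, $O(\delta)$ and $O(\delta^2)$, respectively, uniformly in $\omega$. Moreover,*
$$\mathbb E\|R\|_F^2=n(n+1)/N,\qquad \mathbb E(\operatorname{tr}R)^2\le2n^2/N.$$

**Proof.** The variable $f(\omega)$ has mean $(n-1)/N$. Its quadratic form has spectral norm at most $2n/N$ and squared Frobenius norm at most $4n/N$. The first two bounds follow from (F1), (F3) and $\|R_0\|\le\sup|f|$.

Consider a Toeplitz matrix with at most $n$ rows and columns, whose diagonals hold distinct input samples or zeros. Its symbol is Gaussian, so by (F3) its norm is $O(\sqrt{n\ln n})$ in $L^p$. The matrix $N(R_0-R)$ is the sum of the Gram matrices of two such matrices, one for each end of the convolution. This gives the third bound.

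The last two statements follow from $\mathbb ER_{ij}^2=(1+1_{\{i=j\}})/N$. $\square$

The second lemma completes a martingale so that its conditional covariance becomes deterministic. This device is familiar from martingale central limit theory; see, for example, [1].

**Lemma A.2.** *Under Assumptions 2.1–2.3, there is a standard Gaussian $g\in\mathbb R^n$, on an extended probability space, such that*
$$\|z\|^2=\|g\|^2+o_P(\sqrt n),\qquad \|z-g\|_\infty=o_P\big((\ln n)^{-1/2}\big),\qquad \textstyle\int|\hat z|^4=O_P(n^2).$$

**Proof.** Let $\delta_1=(\ln n)^{-9/4}$. Replace $\varphi_t$ by zero unless $\sum_{k\le t}\varphi_k\varphi_k^T\preceq(1+\delta_1)NI$, and call the resulting quantities $z'$ and $H'$. The modified regressors are predictable, and $H'\preceq(1+\delta_1)I$. For each $a\in\mathbb R^n$, successive conditioning gives
$$\mathbb E\exp\big(\mathrm i\,a^Tz'+\tfrac12a^TH'a\big)=1.$$
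Let $\zeta=((1+\delta_1)I-H')^{1/2}g'$, with $g'$ standard Gaussian and independent of $\mathcal F_N$. The last identity shows that $g=(z'+\zeta)/\sqrt{1+\delta_1}$ is standard Gaussian.

Since $\delta=o(\delta_1)$, we have $\|R\|\le\delta_1$ with probability tending to one. On this event $z'=z$, and the conditional covariance of $\zeta$ is $\delta_1I-R\preceq2\delta_1I$. Therefore $\|z\|=O_P(\sqrt n)$, and
$$z^T\zeta=O_P(\sqrt{\delta_1n}),\qquad\|\zeta\|^2=\delta_1n-\operatorname{tr}R+O_P(\delta_1\sqrt n).$$
It follows that
$$\|z\|^2=\|g\|^2+\delta_1(\|g\|^2-n)+\operatorname{tr}R+o_P(\sqrt n)=\|g\|^2+o_P(\sqrt n).$$
Also $\|z-g\|_\infty=O_P(\sqrt{\delta_1\ln n})=O_P((\ln n)^{-5/8})$. Finally, $\mathbb E|\hat g(\omega)|^4$ and $\mathbb E|\hat\zeta(\omega)|^4$ are $O(n^2)$, which gives the last assertion. $\square$

### A.2 Proof of Theorem 4.1

Take $X_n=\|g\|^2$. The two lemmas give
$$\|R_0z\|^2\le\int f^2|\hat z|^2\le\Big(\int f^4\int|\hat z|^4\Big)^{1/2}=O_P(n^2/N),\tag{A.1}$$
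and $\|(R-R_0)z\|=O_P(\delta^2\sqrt n)=o_P(n/\sqrt N)$. From $H^{-1}=I-R+RH^{-1}R$ we obtain
$$Q=X_n-z^TRz+\|Rz\|^2+o_P(\sqrt n+n^2/N),\qquad\|Rz\|^2=O_P(n^2/N).\tag{A.2}$$
In particular $Q=O_P(n)$, so
$$T-Q=\frac QV\big(N-\|e\|^2+Q-n\big)=o_P(\sqrt n+|Q-n|).$$
It is therefore enough to prove each part with $Q$ in place of $T$.

**Part i.** This follows from (A.2) and $|z^TRz|\le\|z\|\,\|Rz\|=O_P(n^{3/2}/\sqrt N)$.

**Part ii.** Let $N_2=L-n+1$ and
$$\Gamma=\sum_{t=N_1+n}^N(\varphi_t\varphi_t^T-I),$$
which depends only on $v$. Write $W_j=a_j^T\Gamma a_j=v^TA_jv-N_2$. Then $A_j\succeq0$ and $\operatorname{tr}A_j=N_2$. Each input sample occurs in at most $n$ regressors, so $\sum_{j\le n}A_j\preceq nI$. In particular,
$$\mathbb EW_j^2=2\|A_j\|_F^2\le2nN_2.\tag{A.3}$$

*Step 1: the variable $Z=\sum_{j\in J}\eta_jW_j$ has mean of order $n^{3/2}\sqrt N$.*

For $j\in J$ we have $|\hat a_j(\omega_j)|=\sqrt{n/2}$, and the derivative of $\hat a_j$ is bounded by $n\sqrt{n/2}$. Hence $|\hat a_j(\omega)|^2\ge n/8$ when $|\omega-\omega_j|\le1/(2n)$. The normalized sine and cosine of frequency $\omega$ together contribute $(2N_2/L)|\hat a_j(\omega)|^2$ to $\operatorname{tr}(A_j\Pi_j)$. Thus, for large $n$,
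$$\operatorname{tr}(A_j\Pi_j)/d\ge nN_2/(8L)\ge n/9.$$

Let $U=\|\Pi_jv\|^2\sim\chi^2(d)$. Rotation invariance gives $\mathbb E[vv^T\mid U]=I+(U/d-1)\Pi_j$, so
$$\mathbb E\,\eta_jW_j=\frac{\operatorname{tr}(A_j\Pi_j)}{d}\ \mathbb E\big([\sqrt U-\varrho]_1(U-d)\big).$$
Since $d\to\infty$, the pair $(\sqrt U-\sqrt d,\,(U-d)/\sqrt d)$ converges in distribution to $(G/\sqrt2,\sqrt2G)$, with $G\sim\mathcal N(0,1)$. This forces $\varrho-\sqrt d\to0$. The second component is bounded in $L^2$. Hence the last expectation, divided by $\sqrt d$, tends to $\mathbb E([G/\sqrt2]_1\sqrt2G)>0$.

Summing over $J$ gives $\mathbb EZ\gtrsim n^2\sqrt d\asymp n^{3/2}\sqrt N$. The reverse bound follows from (A.3).

*Step 2: $Z$ concentrates.* We have
$$\nabla Z=2\sum_{j\in J}\eta_jA_jv+\sum_{j\in J}W_j\nabla\eta_j.$$
Here $\|\sum_j\eta_jA_j\|\le n$, and the vectors $\nabla\eta_j$ are orthogonal with norms at most one. By (F2) and (A.3), $\operatorname{Var}Z\le12n^2L$.

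*Step 3: the form $w^T\Gamma w$.* By (3), given $v$, the coordinates $a_j^Tw$ are independent and symmetric, with fourth moments at most $6$. Their variances are $1+\nu\mu\eta_j$ for $j\in J$ and $1$ otherwise, where $\mu=\mathbb E(G^2\operatorname{sign}(|G|-x_0))>0$. Therefore
$$\mathbb E[w^T\Gamma w\mid v]=\operatorname{tr}\Gamma+\nu\mu Z,\qquad\operatorname{Var}(w^T\Gamma w\mid v)\lesssim\|\Gamma\|_F^2.$$
Lemma A.1 and Step 2 now give
$$w^T\Gamma w=\nu\mu\,\mathbb EZ+O_P(n\sqrt N).\tag{A.4}$$

*Step 4: the remaining terms.* Put $G_2=NH-G_1$ and $w'=G_2^{-1/2}\sum_{t>N_1}\varphi_te_t$. The whole input is fixed at time $N_1$, so $w'$ is standard Gaussian and independent of $(u,w)$. Applying Lemma A.1 to each half of the record gives $\|z-(w+w')/\sqrt2\|=O_P(\delta\sqrt n)$. Hence
$$z^TRz=\tfrac12(w+w')^TR(w+w')+O_P(\delta^2n).$$
By independence and Lemma A.1, $w^TRw'=O_P(\delta\sqrt n)$ and $w'^TRw'=O_P(n/\sqrt N)$.

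Split $w^TRw$ according to the time index.

- The terms with $t\le N_1$ contribute $O_P(n/\sqrt N)$, since $w$ is independent of $G_1$.
- The next $n-1$ terms contribute $O_P(\delta^2n)$, by the Toeplitz bound in the proof of Lemma A.1.
- The other terms contribute $w^T\Gamma w/N$.

Under Assumption 2.3, all the error terms above are $o_P(n^{3/2}/\sqrt N)$, as is $\|Rz\|^2$. Equations (A.2) and (A.4) prove part ii with $b_n=\mu\,\mathbb EZ/(2N)$.

**Part iii.** The entries of $z$ are now centred Gaussian quadratic forms, with $\mathbb Ezz^T=I$. By (F1) and (F3), $\|z\|$ and $\hat z(\omega)$ are $O(\sqrt n)$ in every fixed $L^p$, and $\sup|\hat z|$ is $O(\sqrt n\ln n)$. Hölder's inequality, applied as in (A.1), gives
$$\mathbb E\|R_0z\|^2\lesssim n^2/N,\qquad\mathbb E\big|\|Rz\|^2-\|R_0z\|^2\big|=o(n^2/N).$$

Let $\mathcal J$ be the Jacobian of $z$ with respect to $(u,e)$. Then $\|\mathcal J^Ta\|^2\le a^THa+\|a*e\|^2/N$. The proof of Lemma A.1 applies to $e$ as well, so $\|\mathcal J\|$ is bounded in every fixed $L^p$. Differentiation and Parseval's identity give
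$$\|\nabla(z^TRz)\|\le2\|\mathcal J\|\,\|Rz\|+\frac{2\sup|\hat z|}{\sqrt N}\,\|H\|^{1/2}\|z\|,$$
$$\big\|\nabla\|R_0z\|^2\big\|\le2\|\mathcal J\|\,\|R_0^2z\|+\frac{4\sup|\hat z|}{\sqrt N}\,\|I+R_0\|^{1/2}\|R_0z\|.$$
For the last term, note that for fixed $x$ and $a$ the gradient of $x^TR_0a$ with respect to $u$ has norm at most $(2/N)(\int|\hat x\hat a\hat u|^2)^{1/2}$.

Both right-hand sides are $O(n\ln n/\sqrt N)=o(\sqrt n)$ in $L^2$. The covariance of $(u,e)$ is at most $2I$, so (F2) shows that both variances are $o(n)$. Thus (A.2) gives the asserted expansion with
$$c_n=\mathbb E\|Rz\|^2-\mathbb E\,z^TRz.$$
Since $z_i$ and $R_{ij}$ are centred, $\mathbb E\,z_iR_{ij}z_j$ is a third cumulant. By (F4) its modulus is at most $8/N$. Hence $|c_n|\lesssim n^2/N$.

**Part iv.** Write $e_t=u_t$ for $t\le0$. For $i\ne j$,
$$\mathbb E\,z_iR_{ij}z_j=\frac1{N^2}\sum_{t,t',k=1}^N\mathbb E\big(e_te_{t-i}\;e_{t'}e_{t'-j}\;e_{k-i}e_{k-j}\big).$$
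A term equals one if its three pairs of indices form a triangle, and vanishes otherwise. The triangles are $(t,t')=(k,k)$ and $(t,t')=(k-j,k-i)$, so there are $2N-\max(i,j)$ of them. By (F4), the terms with $i=j$ contribute $O(n/N)$ in total. Therefore
$$\mathbb E\,z^TRz=(2+o(1))\,n^2/N.$$

Next, $\mathbb E\|Rz\|^2=\sum_{i,j,k}\mathbb E\,z_iR_{ij}R_{jk}z_k$. By (F4), the fourth cumulants contribute $O(n^3/N^2)=o(n^2/N)$. To evaluate the three pairings, use
$$\operatorname{Cov}(z_i,R_{jk})=N^{-3/2}(N-\min(j,k))\,1_{\{|j-k|=i\}}.$$

- Pairing $z_i$ with $z_k$ gives $\mathbb E\|R\|_F^2=n(n+1)/N$.
- Pairing $z_i$ with $R_{ij}$ requires $j=2i=2k$, and gives $O(n/N)$.
- Pairing $z_i$ with $R_{jk}$ requires $j=i+k$, and gives $(1/2+o(1))n^2/N$.

Hence $c_n=(3/2-2+o(1))n^2/N$. $\square$

### A.3 Preliminary propositions for Theorem 5.1

Assumptions 2.1–2.3 are in force. Define
$$F(\lambda)=\sum_{i=1}^n(|z_i|-\lambda)_+^2,\qquad m(\lambda)=\frac{\exp(-\lambda^2/2)}{(4+\lambda)^3}.$$

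**Proposition A.1.** *In every experiment, with probability tending to one, we have $\|R\|\le1/\ln n$, $\|z\|_\infty\le2\sqrt{\ln n}$ and*
$$c\,nm(\lambda)-\ln n\le F(\lambda)\le C\,nm(\lambda)+\ln n\qquad\text{for all }\lambda\ge-2,\tag{A.5}$$
*where $c,C>0$ are absolute constants.*

**Proof.** See Appendix A.4. $\square$

**Proposition A.2.** *For large $n$, on the event of Proposition A.1, the inequalities (6) hold with absolute constants for all $\theta^*$, all $\epsilon_N>0$ and all $s$.*

**Proof.** See Appendix A.5. $\square$

### A.4 Proof of Proposition A.1

The first two bounds follow from Lemmas A.1 and A.2. For $G\sim\mathcal N(0,1)$, $\lambda\ge-3$ and $k\in\{2,4\}$,
$$\mathbb E(|G|-\lambda)_+^k\asymp\exp(-\lambda^2/2)\,(4+\lambda)^{-k-1}.$$
Let $F_g$ be defined as $F$, with $g$ in place of $z$. Its mean satisfies $\bar F(\lambda)\asymp nm(\lambda)$, and its variance is $\lesssim\bar F(\lambda)/(4+\lambda)^2$. By Chebyshev's inequality,
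$$\mathbb P\big(|F_g(\lambda)-\bar F(\lambda)|>\tfrac12\bar F(\lambda)+\ln n\big)\lesssim\frac1{(4+\lambda)^2\ln n}.$$
Put $\iota=(\ln n)^{-1/2}$. Over the grid $-3+\iota\{0,1,2,\dots\}$, these probabilities sum to $O(\iota)$.

With probability tending to one, $\|z-g\|_\infty\le\iota$. For $-2\le\lambda\le2\sqrt{\ln n}$, the value $F(\lambda)$ then lies between the values of $F_g$ at two grid points within $2\iota$ of $\lambda$. Over that distance $m$ changes by a bounded factor, which gives (A.5). For larger $\lambda$, we have $F(\lambda)=0$ and $nm(\lambda)\le1$. $\square$

### A.5 Proof of Proposition A.2

Write $B=B_s$, so that $B\ge\ln n$, and put $M=2\sqrt{sr}+2\|\vartheta_{[s+1:n]}\|_1$. For large $n$ we have $3r/4\le h^THh\le5r/4$. The inequality of arithmetic and geometric means gives
$$8\sqrt{\ln n}\,M\le r/4+CB.\tag{A.6}$$
For a subgradient $\xi$ as in (5), decomposability of the $l_1$ norm, used as in [14], gives
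$$\|h\|_1\ge\xi^Th\ge\|\vartheta+h\|_1-\|\vartheta\|_1\ge\|h\|_1-M.\tag{A.7}$$

**Case 1: $\hat\theta_{\epsilon_N}=0$, or $\lambda\ge4\sqrt{\ln n}$.**

If the estimate is zero, then $h=-\vartheta$ and $\|h\|_1\le M$. Otherwise, (5) and (A.7) give
$$\lambda(\|h\|_1-M)\le z^Th\le\lambda\|h\|_1/2.$$
In both situations $\|h\|_1\le2M$, so $2|z^Th|\le r/4+CB$ by (A.6). Now (4) yields $r/2\le-D+CB\le\psi(D)+CB$. If the estimate is nonzero, equality in (4) also yields $\psi(D)\le|D|\lesssim r+B$.

**Case 2: $\hat\theta_{\epsilon_N}\ne0$ and $\lambda<4\sqrt{\ln n}$.**

By (4) and (5), $D=h^THh+2\lambda\xi^Th$. Using (A.6) and (A.7),
$$r/2+2\lambda\|h\|_1-CB\le D\le2r+2\lambda\|h\|_1.\tag{A.8}$$

Put $x=z-Rh$ and $h^\circ=\operatorname{soft}_\lambda(x)$. Equation (5) says that $\vartheta+h=\operatorname{soft}_\lambda(\vartheta+x)$. Hence $h-h^\circ=[x]_\lambda-[\vartheta+x]_\lambda$, and $|h_i-h_i^\circ|\le\min(|\vartheta_i|,2\lambda)$. Since soft thresholding is nonexpansive, it follows that
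$$\lambda\|h-h^\circ\|_1\lesssim B,\qquad\|h-\operatorname{soft}_\lambda(z)\|\le\frac{\sqrt r}{\ln n}+C\sqrt B.\tag{A.9}$$
As $F(\lambda)=\|\operatorname{soft}_\lambda(z)\|^2$, (A.5) and (A.9) give
$$nm(\lambda)\lesssim r+B.\tag{A.10}$$

Let $\tau=1/(1+\lambda)$ and $\Lambda(t)=t\ln(\mathrm e+n/t)$. The function $\Lambda$ is increasing and concave, and
$$\psi(\Lambda(t))\asymp t,\qquad(1+\lambda)^2\,nm(\lambda)\asymp\Lambda(nm(\lambda)).\tag{A.11}$$

*The bound on $\psi(D)$.* For $a>0$ we have $a\le(a+\tau)^2/\tau$. Therefore
$$\|h^\circ\|_1\le\sum_i(|z_i|-\lambda+\tau)_++\sum_i(|(Rh)_i|-\tau)_+\le\frac{F(\lambda-2\tau)+\|Rh\|^2}{\tau}.$$
Also $m(\lambda-2\tau)\lesssim m(\lambda)$. Combining this with (A.5), (A.8) and (A.9),
$$D\lesssim r+B+(1+\lambda)^2\Big(nm(\lambda)+\ln n+\frac r{\ln^2n}\Big)\lesssim\Lambda(r+B).$$
The last step uses (A.10), (A.11) and $(1+\lambda)^2\ln n\lesssim\ln^2n\lesssim\Lambda(B)$. Since (A.8) also gives $D\ge-CB$, we obtain $\psi(D)\lesssim r+B$.

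*The bound on $r$.* We may assume $r\ge K_1B$ for a large absolute constant $K_1$. Then (A.9) gives $\|h-\operatorname{soft}_\lambda(z)\|\le\sqrt r/2$. Consequently $h^T\operatorname{soft}_\lambda(z)\ge r/2$ and $F(\lambda)\ge r/4$. By (A.5) and (A.10), $nm(\lambda)\asymp r$, with constants that do not depend on $K_1$.

For $k\ge4$ we have $m(\lambda+k\tau)\le\exp(-k/2)\,m(\lambda)$. Fixing $k$ and then $K_1$ large enough, we obtain $F(\lambda+k\tau)\le r/16$. Since $(|z_i|-\lambda)_+\le k\tau+(|z_i|-\lambda-k\tau)_+$,
$$\frac r2\le k\tau\|h\|_1+\sqrt{rF(\lambda+k\tau)}\le k\tau\|h\|_1+\frac r4.$$
Thus $\|h\|_1\ge(1+\lambda)r/(4k)$. Substituting into (A.8) gives
$$D\ge\frac r4+\frac{\lambda(1+\lambda)r}{2k}\gtrsim(1+\lambda)^2r\asymp\Lambda(r).$$
By (A.11), $r\lesssim\psi(D)$. $\square$
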